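\documentclass[onecolumn,nofootinbib,notitlepage,tightenlines,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mylem}[mythm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[mythm]{Definition}
\newtheorem{myremark}[mythm]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nm}[1]{\lvert\!\lvert\!\lvert#1\rvert\!\rvert\!\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Ot}{\widetilde O}
\newcommand{\WW}{\mathcal W}
\newcommand{\WS}{\mathcal W^{\star}}
\newcommand{\JJ}{\mathcal J}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathcal N}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\Hop}{\mathrm H^M}
\newcommand{\R}{\mathbb R}
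\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{High-Precision Approximation of Classical-Quantum Channel Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an interior point method for the capacity of a classical-quantum channel with $N$ input letters and output dimension $M\le N$, with or without one average cost constraint. It returns an upper and a lower bound that differ by at most $\varepsilon$, and it needs no assumption on the spectra of the output states. Once the entropies of these states are known, the expected number of operations is $\Ot((N+d^{3/2})M^2)$, where $d=\min\{N,M^2\}$ and $\Ot$ hides a power of $\log(NM/\varepsilon)$. We count operations in exact real arithmetic and use fast matrix multiplication. With the entropies included the cost is $\Ot(NM^3)$, so the factor $1/\varepsilon$ in the bound of Sutter, Sutter, Mohajerin Esfahani and Renner becomes polylogarithmic. For $N\ge M^3$ and known entropies the cost is nearly linear in the size of the input. We show that this is optimal up to the hidden factor when $\varepsilon<M^{-4}$.
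\end{abstract}

\maketitle

\section{Introduction}

A sender who communicates by preparing one of $N$ fixed quantum states $\rho_1,\dots,\rho_N$ of dimension $M$ uses a \emph{classical-quantum (cq) channel}. The highest rate at which messages can be sent reliably in this way is the maximum of the Holevo information over the input distributions \cite{holevo,sw}. This convex problem rarely has a closed form solution. It is therefore natural to ask how many operations are needed to solve it up to an additive error $\varepsilon$.

Sutter, Sutter, Mohajerin Esfahani and Renner \cite{source} smoothed the dual problem and obtained the bound $O((N\vee M)M^3\sqrt{\log N}/\varepsilon)$. They assume that all eigenvalues of the $\rho_i$ are at least some $\gamma>0$, and the constant grows with $\log(1/\gamma)$. In this article we drop that assumption and make the dependence on $\varepsilon$ polylogarithmic. Let $N\ge M$, which can be arranged by repeating a letter, and allow one average cost constraint. Given the entropies $H(\rho_i)$, Theorem~\ref{thm:main} brackets the capacity within $\varepsilon$ using
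\begin{equation}\label{eq:headline}
\Ot\big(N^{3/2}M^2\big)\ \text{ if } N\le M^2,\qquad\qquad \Ot\big(NM^2+M^5\big)\ \text{ if } N>M^2
\end{equation}
expected operations, in exact real arithmetic and with fast matrix multiplication. The entropies cost $O(NM^3)$ by diagonalization, so the total is always $\Ot(NM^3)$. For $N\ge M^3$ the bound \eqref{eq:headline} is, up to logarithms, the time needed to read the input. Proposition~\ref{prop:lower} shows that a constant fraction of the input must be read if $\varepsilon<M^{-4}$.

After \cite{source}, Nagaoka's version \cite{nagaoka} of the Blahut-Arimoto algorithm \cite{blahut,arimoto} was analyzed by Li and Cai \cite{licai} and by Ramakrishnan, Iten, Scholz and Berta \cite{risb}. The latter obtain $O(NM^2\log N/\varepsilon)$ operations for $N\ge M$, again after computing the entropies. Linear convergence is shown there under extra conditions, at a rate that depends on the channel. He, Saunderson and Fawzi \cite{hsf1} treat several cost constraints by a related method. For comparison, \eqref{eq:headline} is the cost of $\Ot(\sqrt N\wedge M)$ Blahut-Arimoto iterations, and of $\Ot(1)$ iterations if $N\ge M^3$. High precision is also within reach of general purpose methods. With $d=N\wedge M^2$, a direct use of the cutting plane method of \cite{jlsw} takes $\Ot(dNM^2)$ operations. Conic approaches to quantum entropies are developed in \cite{ff,fs,hsf2}. The standard path following bound for them is $\Ot(\sqrt N)$ Newton systems. At $N=M^2$, solving each from scratch gives $M^{11/2+o(1)}$ even with the matrix multiplication exponent $9/4$ of \cite{omega}, against $\Ot(M^5)$ here. We know of no earlier algorithm that attains \eqref{eq:headline}.

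Our method builds on algorithms for linear programs with many constraints. The weighted path and the hyperbolic potential go back to Lee and Sidford \cite{ls}. We use the form of the weights and the asymmetric step of van den Brand, Lee, Sidford and Song \cite{blss}, randomly sparsified steps as in \cite{cls,bln}, and a sampler of the kind used in \cite{bll}. The last paper is the closest to ours in technique, and its bound for linear programs has the shape of the second entry of \eqref{eq:headline}. Low rank tracking of a matrix variable appears in \cite{jklps}, dyadic update schedules in \cite{lv}, and preconditioners learned from matrix-vector products in \cite{vladu}. A matrix version of the Lee-Sidford barrier, which we do not use, is given in \cite{sz}.

The difficulty specific to our problem is the von Neumann entropy. It couples all $M^2$ dual variables, and its Hessian changes with full rank in every step. We shift the average output state by a multiple of the identity that is tied to the path parameter, and we define the weights through the arithmetic mean of the eigenvalues in place of the logarithmic mean that occurs in the Hessian. For a suitable shift the entropy neither lengthens the path beyond logarithmic factors nor disturbs the weights. We prove everything we need about the interior point method.

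\vspace{3mm}
\emph{Notation.}---Logarithms are natural. We write $\vee$ and $\wedge$ for maximum and minimum, $\Delta_N$ for the probability simplex, $H$ for the von Neumann entropy and $\one$ for the identity. The Hermitian $M\times M$ matrices form the real Euclidean space $\Hop\cong\R^{M^2}$ with $\ip XY=\tr[XY]$. The operator norm is $\norm\cdot$, the Frobenius norm is $\norm\cdot_F$, and $\varsigma_1\ge\varsigma_2\ge\dots$ are singular values. For $A\succ0$ let $\norm X_A^2=\ip X{AX}$ and
\[
\delta(A,A'):=\norm{A^{-1/2}(A'-A)A^{-1/2}}_F .
\]
Products, quotients and functions of vectors in $\R^N$ are taken entrywise, and $\ip f{f'}_w=\sum_iw_if_if_i'$ has norm $\norm\cdot_w$. Arithmetic, comparisons, elementary functions and draws of uniform or Gaussian numbers have unit cost. As in \cite{source}, diagonalizing an $M\times M$ matrix is charged $O(M^3)$. We use that $n\times n$ matrices can be multiplied, inverted and orthogonalized in $O(n^{5/2})$ operations \cite{cw,bcs}. By splitting into blocks, a product with dimensions $n,n,r$ in any order, or the orthogonalization of $r$ vectors of length $n$, costs $O(n^2\sqrt r)$ for $r\le n$.

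\vspace{3mm}
\emph{Structure.}---Section~\ref{sec:cq} describes the method and states the main theorem. Section~\ref{sec:complexity} implements the iterations and proves the theorem. The lower bound is in Section~\ref{sec:lower} and open questions are in Section~\ref{sec:conclusion}. The longer proofs are deferred to the appendices.

\section{Capacity of a Finite-Input Classical-Quantum Channel}\label{sec:cq}

Let $N\ge M\ge2$ and $0<\varepsilon<1$. Fix density operators $\rho_1,\dots,\rho_N\in\Hop$, costs $s\in\R^N_{\ge0}$ and a budget $S\ge\min_is_i$. Put $a_i=H(\rho_i)$, $(\WW X)_i=\tr[\rho_iX]$ and $\WS x=\sum_ix_i\rho_i$. Call $p\in\Delta_N$ \emph{feasible} if $\ip ps\le S$. The capacity is
\[
C_{\mathsf{cq},S}=\max_{p\text{ feasible}}I(p,\rho),\qquad I(p,\rho)=H(\WS p)-\ip pa .
\]
Following \cite{source}, define for $\lambda\in\Hop$
\[
F(\lambda)=\ln\tr\e^{-\lambda},\qquad G(\lambda)=\max_{p\text{ feasible}}\ip p{\WW\lambda-a}.
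\]
The Gibbs inequality $H(\WS p)-\ip p{\WW\lambda}\le F(\lambda)$ gives $C_{\mathsf{cq},S}\le F(\lambda)+G(\lambda)$.

We first remove the cost constraint. Call $c\in\R^N$ \emph{admissible} if $c\ge a$ with equality in some entry, and let $I_c(p)=H(\WS p)-\ip pc$. An \emph{$\varepsilon$-certificate} for $c$ is a pair $(p,\lambda)\in\Delta_N\times\Hop$ with
\begin{equation}\label{eq:cert}
\WW\lambda\le c,\qquad F(\lambda)\le I_c(p)+\varepsilon .
\end{equation}
Applying the Gibbs inequality to a letter with $c_i=a_i$ shows that $\WW\lambda\le c$ implies $F(\lambda)\ge0$.

\begin{mylem}[Input constraint]\label{lem:cost}
A feasible $\hat p$ and a $\hat\lambda$ with $F(\hat\lambda)+G(\hat\lambda)\le I(\hat p,\rho)+\varepsilon$ can be obtained from $\Ot(1)$ computations of an $\frac\varepsilon2$-certificate, each for an admissible vector and a channel of the same size.
\end{mylem}
\begin{proof}See Appendix~\ref{app:cost}.\end{proof}

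From now on $c$ is admissible and our goal is \eqref{eq:cert}. For $\sigma\succ0$ we use two positive definite operators on $\Hop$,
\[
\JJ_\sigma X=\int_0^1\sigma^tX\sigma^{1-t}\,\mathrm dt,\qquad \KK_\sigma X=\tfrac12(\sigma X+X\sigma).
\]
In an eigenbasis of $\sigma$ they multiply the entry $X_{jk}$ by the logarithmic and by the arithmetic mean of the eigenvalues $\sigma_j,\sigma_k$. The operator $\JJ_\sigma$ is the derivative of the exponential at $\ln\sigma$, and $\JJ_\sigma^{-1}$ is the Hessian of $\tr[\sigma\ln\sigma]$.

\begin{mylem}[Matrix means]\label{lem:means}
Let $\sigma,\sigma'\succ0$.
\begin{enumerate}[(i)]
\item If $\sigma\preceq t\sigma'$, then $\JJ_\sigma\preceq t\JJ_{\sigma'}$ and $\KK_\sigma\preceq t\KK_{\sigma'}$.
\item $\JJ_\sigma\preceq\KK_\sigma\preceq(1+\ln(\sigma_{\max}/\sigma_{\min}))\JJ_\sigma$, and $\delta(\KK_\sigma,\KK_{\sigma'})\le2\sqrt M\,\delta(\sigma,\sigma')$.
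\item If $\norm Y_{\JJ_\sigma}\le\epsilon\sqrt{\sigma_{\min}}$ with $\epsilon\le\frac14$, and $\sigma'=\exp(\ln\sigma+Y)$, then $\delta(\sigma,\sigma')\le2\epsilon$ and $\norm{\sigma'-\sigma-\JJ_\sigma Y}_{\JJ_\sigma^{-1}}\le2\epsilon\norm Y_{\JJ_\sigma}$.
\item $\tr[Z(\ln Z-\ln\sigma)-Z+\sigma]\le\norm{Z-\sigma}_{\JJ_\sigma^{-1}}^2$ for all $Z\succeq0$.
\end{enumerate}
\end{mylem}
\begin{proof}See Appendix~\ref{app:means}.\end{proof}

Let $L_0$ be a sufficiently large absolute constant. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $L_0$, and $\Ot(\cdot)$ hides a fixed power of $L$. Set
\[
L=L_0\vee\ln\frac{2NM}\varepsilon,\quad d=N\wedge M^2,\quad\beta=\frac1L,\quad\kappa=\frac{L^4d}M,\quad\eta=\frac{L^{-13}}{\sqrt d},\quad\mu_0=\frac{\e^{L^4}}\kappa .
\]
We call the channel \emph{tall} if $N>M^2$ and \emph{short} otherwise. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $\e^{-\Omega(L^2)}$.

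A \emph{state} of the method is a triple $(x,y,\mu)\in\R_{>0}^N\times\Hop\times[\frac12\e^{-2L},\mu_0]$ such that $u:=c+\WW y$ is positive. To a state we attach $\sigma=\e^y$, $\JJ=\JJ_\sigma$, $\KK=\KK_\sigma$ and
\begin{align*}
w&=xu/\mu, & R&=\sigma-\WS x-\kappa\mu\one, & \NN&=\JJ+\WS\diag(x/u)\WW,\\
g&=w^{-\beta}x/u, & \QQ&=\KK+\WS\diag(g)\WW, & \ell_i&=\ip{\rho_i}{\QQ^{-1}\rho_i}.
\end{align*}
The target weights are $\tau=d/N+g\ell$ in the tall case and $\tau=1$ in the short case. The method keeps $R$ and $z:=\ln(w/\tau)$ small while $\mu$ decreases. In the limit this gives $\e^y=\WS x$ and $xu=0$, the optimality conditions for minimizing $\tr[Z\ln Z-Z]+\ip cx$ over $x\ge0$ with $Z=\WS x$.

\begin{mydef}[Regularity]\label{def:regular}
A state is \emph{regular} if $\norm z_\infty\le11L^{-2}$, $\norm R_{\NN^{-1}}\le L^{-10}\sqrt\mu$ and $\sigma_{\max}\le\e^{5L}\sigma_{\min}$. Its \emph{potential} is $\Psi=\sum_i\cosh(L^3z_i)$.
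\end{mydef}

\begin{mylem}[Regular states]\label{lem:regular}
A regular state has the following properties.
\begin{enumerate}[(i)]
\item $\frac d{2N}\le w_i\le3$, $\sum_iw_i\le3d$, $g_i\ell_i\le2w_i$, $\frac12\le w_i^{-\beta}\le\e$ and $\frac12\NN\preceq\QQ\preceq O(L)\NN$.
\item For all $X\in\Hop$, $\norm{\WW X/u}_w\le\norm X_\NN/\sqrt\mu$ and $\norm{\WW X/u}_\infty\le O(\sqrt L)\norm X_\NN/\sqrt\mu$. Dually, $\norm{\WS(xf)}_{\NN^{-1}}\le\sqrt\mu\norm f_w$ and $\norm{\rho_i}_{\NN^{-1}}\le O(\sqrt L)u_i/\sqrt\mu$.
\item $\sigma_{\min}\ge\kappa\mu/2$, $\sigma_{\max}=O(M+\kappa M\mu)$ and $\sigma_{\max}\le\e^{4L}\sigma_{\min}$.
\end{enumerate}
\end{mylem}

\begin{mylem}[First and last state]\label{lem:ends}
\begin{enumerate}[(i)]
\item The state with $\mu=\mu_0$, $x_i=\frac{\mu_0d}{N(c_i+L^4)}$ and $y=\ln(\WS x+\kappa\mu_0\one)$ is regular and has $\Psi=O(N)$.
\item Consider a regular state with $\mu\le\e^{-2L}$. Let $\norm{X+\NN^{-1}R}_\NN\le\e^{-2L}\sqrt\mu$, and let $p\in\Delta_N$ be proportional to $x(1-\WW X/u)$. Then $(p,-y)$ is an $\varepsilon$-certificate.
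\end{enumerate}
\end{mylem}
\begin{proof}[Proof of Lemmas~\ref{lem:regular} and \ref{lem:ends}]See Appendix~\ref{app:regular}.\end{proof}

In the tall case we cannot afford to touch every $\rho_i$ in every iteration. For $\pi\in(0,1]^N$, a \emph{$\pi$-sample} contains each letter $i$ independently with probability $\pi_i$. For $f\in\R^N$ we let $\tilde f_i=f_i/\pi_i$ on the sample and $\tilde f_i=0$ elsewhere.

\begin{mylem}[Sparsification]\label{lem:sparse}
Let the state be regular and $\pi_i\ge1\wedge L^{40}w_i$. Each of the following holds w.o.p.
\begin{enumerate}[(i)]
\item If $\norm f_\infty\vee\norm f_w\le1$ and the vectors $V_i\in\R^{M^4}$ have length at most $w_i$, then $\sum_i(\tilde f_i-f_i)V_i$ has length at most $L^{-19}$. In particular $\norm{\WS(x(\tilde f-f))}_{\NN^{-1}}\le L^{-18}\sqrt\mu$.
\item For $f=x/u$ and for $f=g$, the operator $\WS\diag(\tilde f-f)\WW$ lies between $\pm L^{-18}\NN$.
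\end{enumerate}
\end{mylem}
\begin{proof}
We use the matrix Bernstein inequality \cite[Thm.~1.6]{tropp}. For independent centered $n_1\times n_2$ matrices $Z_i$ with $\norm{Z_i}\le b$ and $\norm{\sum\mathbb EZ_iZ_i^\dagger}\vee\norm{\sum\mathbb EZ_i^\dagger Z_i}\le V$, the probability of $\norm{\sum Z_i}\ge t$ is at most $(n_1+n_2)\exp(-t^2/(2V+2bt/3))$. Letters with $\pi_i=1$ contribute nothing. In (i) we may take $b=V=L^{-40}$. The second claim follows because $x_i\norm{\rho_i}_{\NN^{-1}}/\sqrt\mu=O(\sqrt L)w_i$. In (ii), the operators $f_i\NN^{-1/2}\rho_i\rho_i^\top\NN^{-1/2}$ on $\Hop$ have norm $O(Lw_i)$ and their sum has norm $O(1)$. So we may take $b,V=O(L^{-39})$.
\end{proof}

Steps are measured in the norm $\nm f:=L^5\norm f_\infty\vee L^8\norm f_w$. Algorithm~1 says what an iteration must achieve, and Section~\ref{sec:complexity} shows how to achieve it.

\bigskip\hrule\smallskip
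\noindent\textbf{Algorithm 1:} Weighted path following for cq channels
\smallskip\hrule\smallskip
\noindent Start from the state of Lemma~\ref{lem:ends}(i). \textbf{While} $\mu>\e^{-2L}$ \textbf{do}
\begin{description}
\item[Step 1] Find $\hat z$ with $\norm{\hat z-z}_\infty\le L^{-5}$. Let $\psi=\sinh(L^3\hat z)$ and $\Gamma=\max_{\nm f\le1}\ip\psi f$. Find $h$ with $\nm h\le1$ and $\ip\psi h\le-(1-L^{-2})\Gamma$.
\item[Step 2] Find $Y\in\Hop$ such that, with $v=\WW Y/u$ and $\xi=(1+\beta)\big(h-\frac v{1-\beta}\big)$, the matrix $E=\JJ Y-\WS(x\xi)+R$ satisfies $\norm E_{\NN^{-1}}\le L^{-11}\sqrt\mu$.
\item[Step 3] Draw a $\pi$-sample with $\pi_i\ge(1\wedge L^{40}w_i)\vee L^5|h_i|\vee L^5|v_i|$.
\item[Step 4] Move to $x^+=x(1+\tilde\xi)$, $y^+=y+Y$, $\mu^+=\e^{-\eta}\mu$.
\end{description}
\noindent Return the pair of Lemma~\ref{lem:ends}(ii).
\smallskip\hrule\bigskip

The number of iterations is $T=O(L^{17}\sqrt d)\le\e^{2L}$. Step~2 is a linear system, because
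\begin{equation}\label{eq:newton}
E=\NN_\beta Y-(1+\beta)\WS(xh)+R,\qquad\NN_\beta:=\JJ+\tfrac{1+\beta}{1-\beta}\WS\diag(x/u)\WW .
\end{equation}
Note that $\NN\preceq\NN_\beta\preceq2\NN$.

\begin{myprop}[One iteration]\label{prop:step}
Start an iteration from a regular state, and fix any valid outcome of Steps~1 and 2. Then $\nm v,\nm\xi=O(1)$, $\norm v_\infty=O(L^{-7})$ and $\delta(\sigma,\sigma^+)=O(L^{-8}\kappa^{-1/2})$. There is an event $\mathcal G$, which holds w.o.p.\ in Step~3 and surely if $\pi=1$, with the following properties.
\begin{enumerate}[(i)]
\item On $\mathcal G$, the new state satisfies the last two conditions of Definition~\ref{def:regular}. In the tall case also $\delta(\QQ,\QQ^+)=O(L^{-8})$.
\item $\mathbb E[\Psi^+1_{\mathcal G}]\le\Psi+N$.
\end{enumerate}
\end{myprop}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

We can now state the main result.

\begin{mythm}\label{thm:main}
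Let $N\ge M\ge2$, $0<\varepsilon<1$ and $d=N\wedge M^2$. Suppose we are given arbitrary density operators $\rho_1,\dots,\rho_N$ of dimension $M$, their entropies, costs $s\ge0$ and a budget $S\ge\min_is_i$. There is a randomized algorithm that returns a feasible $\hat p$ and a $\hat\lambda\in\Hop$ with
\[
I(\hat p,\rho)\le C_{\mathsf{cq},S}\le F(\hat\lambda)+G(\hat\lambda)\le I(\hat p,\rho)+\varepsilon .
\]
The output is always correct. In the real arithmetic model of the introduction, the expected number of operations is at most
\[
(N+d^{3/2})\,M^2\,\big(\log(NM/\varepsilon)\big)^{O(1)},
\]
uniformly in the states, the costs and the budget. For $N\le M^2$ the algorithm is deterministic.
\end{mythm}

\begin{myremark}[Cost of the entropies]
We have $d^{3/2}\le NM$. If the entropies are not given, the total cost is therefore $\Ot(NM^3)$, which is up to logarithms the cost of diagonalizing each $\rho_i$ once.
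\end{myremark}

\section{Computational Complexity}\label{sec:complexity}

We solve linear systems by preconditioned Richardson iteration. If the preconditioner agrees with the inverse of the system operator up to a factor $\Ot(1)$, then $\Ot(1)$ applications of both reduce the error by $\e^{-O(L)}$. The next lemma keeps a preconditioner up to date by corrections that mostly have small rank. It is deterministic, so the matrices $A_k$ may depend on earlier outputs. Let $\vartheta=L^{-7}$ and $J=\lfloor\log_2T\rfloor+1$, and let $2^{j(k)}$ be the largest power of two dividing $k$.

\begin{mylem}[Tracking]\label{lem:track}
Let $A_0,\dots,A_T\succ0$ be real or complex $n\times n$ matrices with $\delta(A_{k-1},A_k)\le\zeta\le\vartheta$. Let $\hat A_k$ lie between $(1\pm\vartheta^2)A_k$, and let $B_0^\dagger\hat A_0B_0=\one$. For $k\ge1$ put
\[
r_k=n\wedge\big\lfloor(16J\,2^{j(k)}\zeta/\vartheta)^2\big\rfloor,\qquad\hat X=B_{k-1}^\dagger\hat A_kB_{k-1}-\one .
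\]
Choose an orthogonal projector $P$ of rank at most $L^2r_k$ with $\norm{(\one-P)\hat X}\le\varsigma_{r_k+1}(\hat X)+\vartheta^2$, where $\varsigma_{n+1}=0$, and set
\[
\Theta_k=\hat X-(\one-P)\hat X(\one-P),\qquad B_k=B_{k-1}(\one-\Theta_k/2).
\]
Then $\norm{\hat X},\norm{\Theta_k}=O(\vartheta)$ and $\norm{B_k^\dagger A_kB_k-\one}\le\vartheta$ for all $k$. Moreover $\sum_k\sqrt{r_k}=\Ot(T\zeta/\vartheta)$.
\end{mylem}
\begin{proof}See Appendix~\ref{app:track}.\end{proof}

In the next two propositions we count operations up to the first state that is not regular or the first failure of an event that holds w.o.p.

\subsection{Short channels}

\begin{myprop}\label{prop:short}
For $M\le N\le M^2$, Algorithm~1 can be run deterministically in $\Ot(N^{3/2}M^2)$ operations.
\end{myprop}
\begin{proof}
We take $\pi=1$ and compute $\sigma,u,R,z$ exactly, at cost $O(NM^2)$ per iteration. In Step~1 a maximizer has the form $f_i=\operatorname{sign}(\psi_i)(L^{-5}\wedge t|\psi_i|/w_i)$, and the largest allowed $t\in(0,\infty]$ is found by sorting. Applying $\NN$ or $\NN_\beta$ costs $O(NM^2)$. Since $T=\Ot(\sqrt N)$, it remains to provide a preconditioner.

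Apply Lemma~\ref{lem:track} with exact matrices and exact spectral projectors, once to $\sigma$ with $\zeta=\vartheta/\sqrt\kappa$ and once to $D=\diag(x/u)$ with $\zeta=\vartheta$. Proposition~\ref{prop:step} and $w\ge\frac12$ justify these values. The matrices $(BB^\dagger)^{-1}$ are approximations $\bar\sigma$ and $\bar D$, correct within a factor $2$, and $\bar D$ is diagonal. They change with ranks $r_k\le M$ and $r_k'\le N$, where
\begin{equation}\label{eq:ranks}
\textstyle\sum\sqrt{r_k}=\Ot(\sqrt M),\quad\sum r_k=\Ot(M),\quad\sum\sqrt{r_k'}=\Ot(\sqrt N),\quad\sum r_k'=\Ot(N).
\end{equation}

Let $t$ range over the numbers $\e^j$ with $j\in\mathbb Z$ and $|j|\le2L^4$. Put $U_t=(\bar\sigma+t\one)^{-1}$ and $\mathcal RX=\sum_tt\,U_tXU_t$. For eigenvalues $\alpha\le\alpha'$ of $\bar\sigma$, each number $t/((\alpha+t)(\alpha'+t))$ is at most $1/\alpha'$. By Lemma~\ref{lem:regular}(iii) some $t$ lies in $[\alpha',\e\alpha']$, and for this $t$ the number is at least $1/(8\alpha')$. So $\mathcal R$ agrees with $\KK_{\bar\sigma}^{-1}$, and hence with $\JJ^{-1}$, up to a factor $\Ot(1)$. Our preconditioner is
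\[
(\mathcal R^{-1}+\WS\bar D\WW)^{-1}=\mathcal R-\mathcal R\WS\Sigma^{-1}\WW\mathcal R,\qquad\Sigma=\bar D^{-1}+\WW\mathcal R\WS .
\]
Given the $N\times N$ matrix $\Sigma^{-1}$, it is applied in $\Ot(NM^2)$ operations.

When $\bar\sigma$ changes with rank $r$, we have $U_t^+-U_t=V_1V_2^\dagger$ with $M\times r$ factors that are found in $O(M^3)$ operations. The quantity $\tr[\rho_iU_t\rho_{i'}U_t]$ then changes by
\[
\tr\big[(U_t^+\rho_iV_1)(V_2^\dagger\rho_{i'})\big]+\tr\big[(V_2^\dagger\rho_i)(U_t\rho_{i'}V_1)\big].
\]
Thus the change of $\Sigma$ is a product with inner dimension $m=\Ot(Mr_k)+r_k'$, whose factors cost $\Ot(NM^2\sqrt{r_k}+M^3)$. We update $\Sigma$ and $\Sigma^{-1}$ in $O(N^2\sqrt m+N^{3/2}m)$ operations, by the Woodbury identity if $m\le N$ and by a new inversion otherwise. The initial computation costs as much as an update with $r_k=M$ and $r'_k=N$. By \eqref{eq:ranks} the total is $\Ot(NM^{5/2}+N^2M+N^{5/2}+N^{3/2}M^2)$, and the last term dominates.
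\end{proof}

\subsection{Tall channels}

Now $d=M^2$ and $T=\Ot(M)$. To find the letters that need attention we use the following data structure.

\begin{mylem}[Sampler]\label{lem:sampler}
After $\Ot(NM^2)$ preprocessing one can store a vector $\bar u\in\R^N_{>0}$ and support the following operations.
\begin{enumerate}[(i)]
\item Change one entry of $\bar u$, at cost $\Ot(M^2)$.
\item Given $X\in\Hop$, let $f=\WW X/\bar u$, and \emph{hit} each letter $i$ independently with probability $1-\e^{-f_i^2}$. The expected cost is $\Ot(M^2(1+\norm f_2^2))$.
\end{enumerate}
For $\e^{O(L)}$ adaptively chosen operations, the data structure can be coupled to an ideal one, whose answers have exactly this conditional law, so that the two agree w.o.p.
\end{mylem}
\begin{proof}See Appendix~\ref{app:sampler}.\end{proof}

\begin{myprop}\label{prop:tall}
For $N>M^2$, Algorithm~1 can be run in $\Ot(NM^2+M^5)$ expected operations, with all its requirements met w.o.p.
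\end{myprop}
\begin{proof}
By Lemma~\ref{lem:sampler} we may work with the ideal sampler. We keep $x$, $y$, $\WS x$ and $\sigma$ exactly. A single entry of $u$, $g$, $v$ or $\xi$ then costs $O(M^2)$. We also keep a $d\times d$ matrix $B$ and vectors $\bar u,\bar\ell$ such that
\begin{equation}\label{eq:invariant}
\norm{B^\top\QQ B-\one}\le\vartheta,\qquad|\ln(\bar u_i/u_i)|=O(L^{-6}),\qquad g_i|\bar\ell_i-\ell_i|=O(L^{-6})w_i .
\end{equation}
Write $\bar w=x\bar u/\mu$, $\pi^0=1\wedge2L^{40}\bar w$ and $\ell_i^B=\norm{B^\top\rho_i}_2^2$. A $\pi^0$-sample has expected size $\Ot(d)$ and satisfies the hypothesis of Lemma~\ref{lem:sparse}. Also $\ell^B=(1\pm O(\vartheta))\ell$.

To \emph{refresh} a letter is to set $\bar u_i=u_i$ and $\bar\ell_i=\norm{\Pi B^\top\rho_i}_2^2$. Here $\Pi$ is a new Gaussian matrix with $\lceil L^{14}\rceil$ rows, normalized to preserve squared lengths on average. By the chi-square tail bound, $\bar\ell_i=(1\pm L^{-6})\ell_i^B$ w.o.p. We form $\Pi B^\top$ once per iteration, at cost $\Ot(d^2)$, after which a refresh costs $\Ot(M^2)$. All letters are refreshed at the start. Each iteration ends by refreshing the letters that were hit in it.

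\emph{Steps 1 and 2.} We compute $\hat z$ from the formula for $z$, with $\bar u,\bar\ell$ in place of $u,\ell$. By \eqref{eq:invariant} the error is $O(L^{-6})$. We maximize as in Proposition~\ref{prop:short}, with $\bar w$ in place of $w$, and multiply the maximizer by $-(1-L^{-5})$ to get $h$. This takes $\Ot(N)$ operations. In \eqref{eq:newton} we replace $h$ and $\diag(x/u)$ by their sparsifications under a new $\pi^0$-sample, and we solve the resulting system with the preconditioner $BB^\top$. This takes $\Ot(d^2)$ expected operations. By Lemmas~\ref{lem:regular} and \ref{lem:sparse}, the solution has $\norm Y_\NN\le\sqrt\mu$ and $\norm E_{\NN^{-1}}=O(L^{-18})\sqrt\mu$.

\emph{Steps 3 and 4.} We query the sampler with $X=L^8\sqrt M\,Y$. Independently, we hit each letter in three further trials, with probabilities $1-\e^{-1/M}$, $\pi_i^0$ and $L^5|h_i|$. The letters hit form the $\pi$-sample, and $\pi_i$ is computed for each of them in $O(M^2)$ operations. With $\bar v=\WW Y/\bar u$,
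\begin{equation}\label{eq:hit}
1-\pi_i\le\exp\big(-1/M-ML^{16}\bar v_i^2\big)\le\exp(-2L^8|\bar v_i|)\le\exp(-L^8|v_i|).
\end{equation}
Since $L^8|v_i|=O(L)$, this gives $\pi_i\ge L^5|v_i|$, as Step~3 requires. Lemma~\ref{lem:regular}(i) gives $\norm f_2^2\le(2N/d)\norm f_w^2$ for every $f$. Hence $M\norm{\bar v}_2^2$ and $\norm h_1\le\sqrt N\norm h_2$ are both $O(N/M)$. The expected sample size is thus $\Ot(N/M+d)$. Each sampled letter costs $\Ot(M^2)$, so the total over all iterations is $\Ot(NM^2+M^5)$.

\emph{Updating $B$.} We apply Lemma~\ref{lem:track} to the operators $\QQ$, with $\zeta=\vartheta$. The approximation $\hat A_k$ comes from a new $\pi^0$-sample for the new state and Lemma~\ref{lem:sparse}(ii). The old $\bar u$ is accurate enough for this, because $\norm v_\infty=O(L^{-7})$. The matrix $B_0$ costs $\Ot(d^{5/2})$.

To find $P$ we use randomized subspace iteration \cite[Thm.~1]{musco}. With $O(\epsilon^{-1}\log d)$ products of $\hat X$ with $d\times r$ blocks, it gives with probability $0.99$ a projector of rank at most $r$ with $\norm{(\one-P)\hat X}\le(1+\epsilon)\varsigma_{r+1}(\hat X)$. We run it $\lfloor L^2\rfloor$ times with $r=r_k$ and $\epsilon=\vartheta^2$, and project onto the sum of the ranges. This succeeds w.o.p. The update costs $\Ot(d^2\sqrt{r_k})$, which sums to $\Ot(d^{5/2})=\Ot(M^5)$.

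Let $e_1,e_2,\dots$ be an orthonormal basis of the range of $\Theta_k$, and let $B$ be the factor before the update. Since $\norm{\Theta_k-\Theta_k^2/4}\le1$, the update changes $\ell_i^B$ by at most $\sum_j(\WW Be_j)_i^2$. We query the sampler with $X=L^4\sqrt\mu\,Be_j$ for every $j$. As $\norm{Be_j}_\NN=O(1)$, Lemma~\ref{lem:regular}(ii) gives $\norm f_2^2=\Ot(N/d)$ for each query. There are $\Ot(\sum_kr_k)=\Ot(\sqrt d\sum_k\sqrt{r_k})=\Ot(d)$ such queries in all. Together with the refreshes they cause, they cost $\Ot(NM^2)$.

\emph{The invariant.} Fix a letter and a starting time. Suppose that each later trial hits the letter with conditional probability at least $1-\e^{-\iota}$, where the intensity $\iota$ is determined by the past. Then $\exp(\sum\iota)$, multiplied by the indicator that there has been no hit, is a nonnegative supermartingale. The probability that the intensities ever add up to more than $L^2$ without a hit is therefore at most $\e^{-L^2}$. Take a union bound over letters and starting times. Then w.o.p., at the end of every iteration, the following two bounds hold for the sums over the iterations since the last refresh of letter $i$:
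\[
\textstyle\sum|v_i|\le L^{-6},\qquad\sum\sum_j(\WW Be_j)_i^2\le L^{-6}\bar u_i^2/\mu .
\]
The first uses \eqref{eq:hit}. The second uses that $\mu$ decreases and that $\bar u_i$ is constant between refreshes. The first bound gives the second part of \eqref{eq:invariant}, since $u^+=u(1+v)$. As $g_i\le\e\mu w_i/u_i^2$, the second shows that $\ell_i^B$ has drifted by $O(L^{-6})w_i/g_i$. Together with $g_i\ell_i\le2w_i$ this gives the third part.

The final system $\NN X=-R$ is solved with the exact operator $\NN$ and the preconditioner $BB^\top$, at cost $\Ot(NM^2+M^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cost} it suffices to compute a certificate. A run relies on $\e^{O(L)}$ events that hold w.o.p., so one of them fails with probability $\e^{-\Omega(L^2)}$. Let $\mathcal G_k$ be the event that the first $k$ iterations start from regular states and that no such failure occurs up to the end of their Step~4. Lemma~\ref{lem:ends}(i) and Proposition~\ref{prop:step}(ii) give $\mathbb E[\Psi_k1_{\mathcal G_k}]\le O(N)+kN$.

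By Markov's inequality, the probability that $\mathcal G_k$ and $\Psi_k>\e^{10L}$ both hold for some $k\le T$ is $O(NT^2\e^{-10L})=O(\e^{-5L})$. If $\Psi_k\le\e^{10L}$, then $\norm z_\infty\le11L^{-2}$, and on $\mathcal G_k$ the state is regular by Proposition~\ref{prop:step}(i). So with probability at least $0.9$ all states are regular, and Lemma~\ref{lem:ends}(ii) yields a certificate. In the short case nothing is random and this holds surely.

Propositions~\ref{prop:short} and \ref{prop:tall} bound the cost. In the tall case we abort a run that meets an undefined operation or exceeds ten times the bound on the expected cost. We test \eqref{eq:cert} in $O(NM^2)$ operations, and restart after an abort or a failed test. Each run succeeds with probability at least $\frac12$, and an accepted output is correct.
\end{proof}

\section{A Lower Bound}\label{sec:lower}

Knowing the entropies does not allow an algorithm to skip most of the input, even for channels that satisfy the regularity assumption of \cite{source}.

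\begin{myprop}\label{prop:lower}
Let $M\ge2$, $N\ge M^2$ and $\varepsilon<M^{-4}$. Suppose an algorithm is given the entropies and estimates the unconstrained capacity within $\varepsilon$, with probability at least $\frac23$, for every channel with $\rho_i\succeq\one/(2M)$. Then on some such channel it reads $\Omega(NM^2)$ matrix entries in expectation.
\end{myprop}
\begin{proof}
For each of the $m=\binom M2$ pairs $j<k$ let $\rho_{jk}^\pm=\frac1M\big(\one\pm\frac12(|j\rangle\langle k|+|k\rangle\langle j|)\big)$. These states all have the same entropy $h_0$. Let the first $m$ letters list the states $\rho^+_{jk}$. Give each of the other $n=N-m\ge N/2$ letters the state $\rho_{jk}^+$ for an independent uniform pair. The uniform superposition has probability $1/M+1/M^2$ in every mixture of these states. By Pinsker's inequality the capacity is at most $\ln M-h_0-2M^{-4}$.

Now flip the sign in one of the last $n$ letters, chosen uniformly. Since $\frac12(\rho_{jk}^++\rho_{jk}^-)=\one/M$, the capacity becomes $\ln M-h_0$. With the same random bits, the runs on the two channels must therefore differ with probability at least $\frac13$. They differ only if the run on the first channel finds the pair of the flipped letter.

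The pair of a given letter is found within the first $m/10$ probes of that letter with probability at most $\frac1{10}$. If $Q$ entries are read, at most $10Q/m$ letters receive more probes. Hence $\frac13\le\frac1{10}+10\,\mathbb E[Q]/(mn)$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

For $N\ge M$ and known entropies, the capacity of a cq channel with one cost constraint can be certified within $\varepsilon$ in $\Ot((N+d^{3/2})M^2)$ expected real operations. This is optimal up to logarithms when $N\ge M^3$ and $\varepsilon<M^{-4}$. The result is asymptotic. The hidden power of the logarithm is large, we have not analyzed rounding errors, and we report no numerical experiments.

The term $M^5$ comes from $\Ot(M)$ iterations that each apply an $M^2\times M^2$ matrix. In view of recent progress on linear programs \cite{truly}, it may be possible to lower it to the cost of one product of such matrices. We have also not treated the continuous alphabets and the Holevo capacity studied in \cite{source}. Since our iteration count depends on $N$ only through logarithms once $N>M^2$, the method may be useful there when letters can be sampled efficiently.

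\appendix

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

Subtracting $\min_is_i$ from all costs and from $S$ does not change the feasible set. If now $S=0$, replace every letter of positive cost by a copy of a letter of cost zero. A certificate for $c=a$ then gives the claim, after merging the copies. Otherwise rescale so that $S=1$.

For $\alpha\ge0$ the vector $c=a+\alpha s$ is admissible. Let $(p_\alpha,\lambda_\alpha)$ be an $\frac\varepsilon2$-certificate for it, and let $S_\alpha=\ip{p_\alpha}s$. From $\WW\lambda_\alpha-a\le\alpha s$ we get $G(\lambda_\alpha)\le\alpha$, so
\begin{equation}\label{eq:lagrange}
F(\lambda_\alpha)+G(\lambda_\alpha)\le I(p_\alpha,\rho)+\alpha(1-S_\alpha)+\varepsilon/2 .
\end{equation}
If $S_0\le1$ we are done. Since $0\le F(\lambda_\alpha)\le\ln M-\alpha S_\alpha+1$, we have $S_\alpha\le1$ for $\alpha=1+\ln M$. Bisection finds $\alpha<\alpha'\le\alpha+\varepsilon/2$ with $S_\alpha>1\ge S_{\alpha'}$. This does not need $S_\alpha$ to be monotone.

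Choose $t\in[0,1]$ with $tS_\alpha+(1-t)S_{\alpha'}=1$, and let $(\hat p,\hat\lambda)$ be the corresponding mixture of the two certificates. Average \eqref{eq:lagrange}, using that $F+G$ is convex and $I$ is concave. The middle terms add up to $(\alpha'-\alpha)(1-t)(1-S_{\alpha'})\le\varepsilon/2$. \qed

\section{Proof of Lemma~\ref{lem:means}}\label{app:means}

(i) Both operators are homogeneous of degree one in $\sigma$. The map $\sigma\mapsto\sigma^t$ is operator monotone for $t\in[0,1]$, and $\tr[XAXA']$ is monotone in $A\succeq0$ and in $A'\succeq0$.

(ii) The ratio of the arithmetic to the logarithmic mean of $\sigma_j,\sigma_k$ is $t\coth t\in[1,1+t]$, where $t=\frac12|\ln(\sigma_j/\sigma_k)|$. For the second claim, extend the operators to all complex matrices, which does not change their Frobenius norms. There $2\KK_\sigma=\mathsf L_\sigma+\mathsf R_\sigma$ is the sum of left and right multiplication. The norm $\norm{A^{-1/2}ZA^{-1/2}}_F$ does not increase when $A$ increases. Therefore
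\[
\delta(\KK_\sigma,\KK_{\sigma'})\le\delta(\mathsf L_\sigma,\mathsf L_{\sigma'})+\delta(\mathsf R_\sigma,\mathsf R_{\sigma'})=2\sqrt M\,\delta(\sigma,\sigma').
\]

(iii) The logarithmic mean of $\sigma_j,\sigma_k$ is at most $\sigma_j\vee\sigma_k\le\sigma_j\sigma_k/\sigma_{\min}$. Hence $\delta(\sigma,\sigma+Z)\le\norm Z_{\JJ_\sigma^{-1}}/\sqrt{\sigma_{\min}}$. The curve $\sigma(t)=\exp(\ln\sigma+tY)$ has derivative $\JJ_{\sigma(t)}Y$. As long as $\sigma(t)\preceq2\sigma$, part (i) bounds the $\JJ_\sigma^{-1}$-norm of this derivative by $2\norm Y_{\JJ_\sigma}$, so $\delta(\sigma,\sigma(t))\le2\epsilon t$. By continuity this persists on $[0,1]$. Then $\JJ_{\sigma(t)}$ lies between $(1\pm2\epsilon)\JJ_\sigma$, and integrating $(\JJ_{\sigma(t)}-\JJ_\sigma)Y$ gives the second bound.

(iv) By Taylor's formula the left side equals $\int_0^1(1-t)\norm{Z-\sigma}^2_{\JJ_{Z(t)}^{-1}}\,\mathrm dt$ with $Z(t)=(1-t)\sigma+tZ$. Since $Z(t)\succeq(1-t)\sigma$, part (i) finishes the proof. \qed

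\section{Proof of Lemmas~\ref{lem:regular} and \ref{lem:ends}}\label{app:regular}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(i) The vectors $b_i=\sqrt{g_i}\,\QQ^{-1/2}\rho_i\in\R^{M^2}$ satisfy $\sum_ib_ib_i^\top\preceq\one$ and $\norm{b_i}_2^2=g_i\ell_i$. So $g_i\ell_i\le1$ and $\sum_ig_i\ell_i\le M^2$. For tall and for short channels this gives $(d/N)\vee g_i\ell_i\le\tau_i\le2$ and $\sum_i\tau_i\le2d$. The bounds on $w$ follow from the bound on $z$ and from $2N\le\e^L$. Lemma~\ref{lem:means}(ii) then compares $\QQ$ with $\NN$.

(ii) The first bound is $\sum_i(x_i/u_i)(\WW X)_i^2\le\norm X_\NN^2$. For the second, $|(\WW X)_i|\le\sqrt{\ell_i}\norm X_\QQ$ and $\ell_i/u_i^2\le2w_i/(g_iu_i^2)\le4/\mu$. The dual bounds use $\ip{\WS(xf)}X=\mu\ip f{\WW X/u}_w$ and $\ip{\rho_i}X=(\WW X)_i$.

(iii) Let $X=-\NN^{-1}R$ and $x'=x(1-\WW X/u)$. By (ii), $x/2\le x'\le2x$. The definitions of $\NN$ and $R$ give
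\begin{equation}\label{eq:Z}
Z:=\WS x'=\sigma+\JJ X-\kappa\mu\one,\qquad\norm X_\JJ^2\le\mu,\qquad\ip{x'}u\le6d\mu .
\end{equation}
In an eigenbasis of $\sigma$ we thus have $0\le Z_{jj}=\sigma_j(1+X_{jj})-\kappa\mu$ and $\sigma_jX_{jj}^2\le\mu$. So $\sigma_j+\sqrt{\sigma_j\mu}\ge\kappa\mu$, which forces $\sigma_j\ge\kappa\mu/2$ because $\kappa\ge L^4$. Then $|X_{jj}|\le\frac12$, whence $Z_{jj}\le2\sigma_j$ and $\sigma_j\le2(Z_{jj}+\kappa\mu)$. With $t=\tr Z$, convexity and $c\ge0$ give
\[
t\ln\frac t{2M}\le\sum_jZ_{jj}\ln\sigma_j=\ip{x'}{\WW y}\le\ip{x'}u\le6d\mu .
\]
Hence $t\le2\e M\vee6d\mu$ and $\sigma_{\max}=O(M+\kappa M\mu)$. Finally $\sigma_{\max}/\sigma_{\min}=O(M/\mu+M)=O(\e^{3L})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ends}]
(i) Here $R=0$ and $\tr\WS x\le\mu_0d\le M\kappa\mu_0$. So $L^4\one\preceq y\preceq(L^4+L)\one$, which gives the condition on the spectrum and $w_i=(1+O(L^{-3}))d/N$. As $\QQ\succeq\kappa\mu_0\one$ and $\norm{\rho_i}_F\le1$, we have $g_i\ell_i\le\e w_i/(\kappa u_i^2)\le L^{-8}w_i$. Therefore $\norm z_\infty=O(L^{-3})$ and $\Psi=O(N)$.

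(ii) The first condition of \eqref{eq:cert} is $u\ge0$, and it implies $\tr\sigma\ge1$. Consider first the exact solution $X=-\NN^{-1}R$, with $x',Z,t$ as above and $p'=x'/t$. By \eqref{eq:Z} and $\tr\sigma^{-1}\le2M/(\kappa\mu)$,
\[
\chi:=\norm{Z-\sigma}^2_{\JJ^{-1}}=O(\kappa M\mu)=O(L^4\e^{-L}\varepsilon).
\]
Also $|t-\tr\sigma|\le\sqrt{\chi\tr\sigma}$, because $\norm\one_\JJ^2=\tr\sigma$. So $t\ge\frac12$. Substituting $c=u-\WW y$ gives
\[
t\big(F(-y)-I_c(p')\big)=\tr[Z(\ln Z-\ln\sigma)]-t\ln\frac t{\tr\sigma}+\ip{x'}u\le\chi+6d\mu ,
\]
by Lemma~\ref{lem:means}(iv) and $t\ln(t/\tr\sigma)\ge t-\tr\sigma$. Thus $F(-y)\le I_c(p')+\varepsilon/2$. In particular $\ip{p'}c\le\ln M+1$.

For the approximate solution, Lemma~\ref{lem:regular}(ii) gives $(1-\epsilon)p'\le p\le(1+\epsilon)p'$ with $\epsilon=O(\sqrt L\e^{-2L})$. The entropy is concave and nonnegative, so $H(\WS p)\ge(1-\epsilon)H(\WS p')$. Hence $I_c(p)\ge I_c(p')-O(\epsilon L)\ge I_c(p')-\varepsilon/2$.
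\end{proof}

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}

\emph{Size of the step.} Take the inner product of \eqref{eq:newton} with $Y$ and use Lemma~\ref{lem:regular}(ii). This gives $\norm Y_\NN\le2L^{-8}\sqrt\mu$. Hence $\norm v_w\le2L^{-8}$ and $\norm v_\infty=O(L^{-15/2})$, so $\nm v,\nm\xi=O(1)$. Since $|\xi|\le2|h|+2|v|$, every outcome of Step~3 has $\norm{\tilde\xi}_\infty\le4L^{-5}$. Thus $x^+$ and $u^+=u(1+v)$ are positive. Lemma~\ref{lem:means}(iii) applies with $\epsilon=O(L^{-8}\kappa^{-1/2})$. It bounds $\delta(\sigma,\sigma^+)$ as claimed, and Lemma~\ref{lem:regular}(iii) then gives $\sigma^+_{\max}\le\e^{5L}\sigma^+_{\min}$.

Put $q=h-2v/(1-\beta)$. Then $\xi=\frac{1+\beta}2(h+q)$ and $v=\frac{1-\beta}2(h-q)$, so
\begin{equation}\label{eq:q}
\xi+v=h+\beta q,\qquad(1-\beta)\xi-(1+\beta)v=(1-\beta^2)q .
\end{equation}
Moreover
\[
\frac{1-\beta^2}4\big(\norm h_w^2-\norm q_w^2\big)=\ip\xi v_w=\frac{\ip{\WS(x\xi)}Y}\mu=\frac{\norm Y_\JJ^2+\ip{R-E}Y}\mu\ge-4L^{-18}.
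\]
Together with the bound on $\norm v_\infty$ this shows that $\nm q\le1+O(L^{-2})$.

Let $\nu=\tilde\xi-\xi$. With $b_i$ as in Appendix~\ref{app:regular}, let $\cA f=\sum_if_ib_ib_i^\top$. Note that $\norm{b_ib_i^\top}_F\le2w_i$. Define $\mathcal G$ as the event that
\[
\norm{\WS(x\nu)}_{\NN^{-1}}\le L^{-18}\sqrt\mu,\qquad\norm{\cA\nu}_F\le L^{-18},\qquad\norm{\cA(|\tilde\xi|-|\xi|)}_F\le L^{-18}.
\]
It holds w.o.p.\ by Lemma~\ref{lem:sparse}(i), applied to $\xi$ and $|\xi|$. We work on $\mathcal G$ until the last step.

\emph{The residual.} We have
\[
R^+=E+(\sigma^+-\sigma-\JJ Y)-\WS(x\nu)+\kappa(\mu-\mu^+)\one .
\]
The first three terms have $\NN^{-1}$-norm $O(L^{-11})\sqrt\mu$. So does the last, since its norm is at most $\kappa\eta\mu\sqrt{\tr\sigma^{-1}}\le\eta\sqrt{2\kappa M\mu}$ and $\kappa M=L^4d$. By Lemma~\ref{lem:means}(i), $\NN^+\succeq\NN/2$. Hence $\norm{R^+}_{(\NN^+)^{-1}}\le L^{-10}\sqrt{\mu^+}$.

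\emph{The target weights.} Since $g=x^{1-\beta}u^{-1-\beta}\mu^\beta$, equation \eqref{eq:q} gives
\begin{equation}\label{eq:g}
g^+/g-1=(1-\beta^2)q+(1-\beta)\nu+O(\eta+v^2+\tilde\xi^2).
\end{equation}
Consider the tall case, and let $\theta=g\ell/\tau\in[0,1]^N$. The adjoint of $\cA$ with respect to $\ip\cdot\cdot_\tau$ is $(\cA^\dagger\Xi)_i=b_i^\top\Xi b_i/\tau_i$. We have
\[
\norm{\cA f}_F^2=\sum_{i,j}f_if_j(b_i^\top b_j)^2\le\sum_if_i^2\sum_j(b_i^\top b_j)^2\le\ip f{\theta f}_\tau .
\]
Three facts follow. First, $\Lambda:=\diag(\theta)-\cA^\dagger\cA$ is self-adjoint for $\ip\cdot\cdot_\tau$, with spectrum in $[0,1]$. Second, $\norm{\cA f}_F\le\norm f_\tau$, and $|f|\le f'$ implies $\norm{\cA f}_F\le\norm{\cA f'}_F$. Third, $\norm{\cA^\dagger\Xi}_\tau\le\norm\Xi_F$. As also $\norm{\cA^\dagger\Xi}_\infty\le\norm\Xi_F$, we get $\nm{\cA^\dagger\Xi}=O(L^8)\norm\Xi_F$.

Now take
\[
\Xi=\QQ^{-1/2}(\QQ^+-\QQ)\QQ^{-1/2}=\QQ^{-1/2}(\KK^+-\KK)\QQ^{-1/2}+\cA(g^+/g-1).
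\]
Because $\QQ\succeq\KK$ and $\kappa=L^4M$, Lemma~\ref{lem:means}(ii) bounds the Frobenius norm of the first term by
\[
2\sqrt M\,\delta(\sigma,\sigma^+)=O\big(L^{-8}\sqrt{M/\kappa}\big)=O(L^{-10}).
\]
This is the estimate that dictates the size of the shift $\kappa$. In the second term we insert \eqref{eq:g} and use $\tilde\xi^2\le4L^{-5}|\tilde\xi|$. On $\mathcal G$ we have $\norm{\cA|\tilde\xi|}_F=O(L^{-8})$, and $\norm{\eta+v^2}_\tau=O(L^{-13})$. Therefore
\[
\norm{\Xi-(1-\beta^2)\cA q}_F=O(L^{-10}),\qquad\delta(\QQ,\QQ^+)=\norm\Xi_F=O(L^{-8}).
\]
This completes (i). The vector $m=\cA^\dagger(\one-(\one+\Xi)^{-1})$ satisfies
\[
\norm m_\infty=O(L^{-8}),\qquad\nm m=O(1),\qquad\nm{m-(1-\beta^2)\cA^\dagger\cA q}=O(L^{-2}).
\]
Since $g_i\ell_i^+=b_i^\top(\one+\Xi)^{-1}b_i=\tau_i(\theta_i-m_i)$, we have exactly
\begin{equation}\label{eq:tau}
\tau^+/\tau=1-\theta+(g^+/g)(\theta-m).
\end{equation}
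In the short case \eqref{eq:tau} holds with $\theta=m=0$, and we set $\Lambda=0$.

\emph{The change of $z$.} We have $z^+-z=\ln(1+\tilde\xi)+\ln(1+v)+\eta-\ln(\tau^+/\tau)$. Expanding with \eqref{eq:q}, \eqref{eq:g} and \eqref{eq:tau} gives
\[
z^+-z=h+\beta q-(1-\beta^2)\theta q+m+\nu'+O(\eta+v^2+m^2+\tilde\xi^2),
\]
where $\nu'=(1-(1-\beta)\theta)\nu$ has mean zero and $|\nu'|\le|\xi|+|\tilde\xi|$. As $\nm{\eta+v^2+m^2}=O(L^{-5})$, we can write this as
\begin{equation}\label{eq:z}
z^+-z=h+r+\nu'+O(L^{-5}|\tilde\xi|),\qquad\nm{r-\big(\beta-(1-\beta^2)\Lambda\big)q}=O(L^{-2}).
\end{equation}
For $t\in[0,1]$ we have $|\beta-(1-\beta^2)t|\le1-\beta$. So $\beta-(1-\beta^2)\Lambda$ has norm at most $1-\beta$ for $\norm\cdot_\tau$, and $\norm\cdot_\tau$ agrees with $\norm\cdot_w$ up to a factor $1+O(L^{-2})$. For the maximum norm we apply the same inequality to $t=\theta_i$ and use $\norm{\cA^\dagger\cA q}_\infty=O(L^{-8})$. Both parts of the norm thus contract, and
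\[
\nm r\le1-\beta+O(L^{-2}).
\]

\emph{The potential.} By \eqref{eq:z}, every point between $z_i$ and $z_i^+$ is within $O(L^{-5})$ of $\hat z_i$. The mean value theorem gives
\[
\Psi^+-\Psi\le L^3\ip\psi{z^+-z}+O(L)\,\ip{1+|\psi|}{|z^+-z|}.
\]
The norm $\nm\cdot$ depends only on absolute values, so $\ip{|\psi|}{|f|}\le\Gamma\nm f$. We apply this to $h$, $r$ and $\xi$, and use the choice of $h$ in Step~1. On $\mathcal G$ we obtain
\[
\Psi^+\le\Psi+N+L^3\Big(-\big(\beta-O(L^{-2})\big)\Gamma+\ip\psi{\nu'}+O(L^{-2})\ip{|\psi|}{|\tilde\xi|}\Big),
\]
where the constants do not depend on the sample. For every outcome, also outside $\mathcal G$, the bracket is $O(L^{-5})\norm\psi_1=O(L^{-5})\Psi$ in absolute value. The right side is therefore always nonnegative, and its mean bounds $\mathbb E[\Psi^+1_{\mathcal G}]$. Since $\mathbb E\nu'=0$ and $\mathbb E|\tilde\xi|=|\xi|$, the mean of the bracket is at most $-(\beta-O(L^{-2}))\Gamma\le0$. This proves (ii). \qed

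\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

Let $\varrho=\vartheta/(2J)$, $t_j=\vartheta-j\varrho$, $j(0)=J$ and $X_k=B_k^\dagger A_kB_k-\one$. We prove $\norm{X_k}\le t_{j(k)}$ by induction. It holds for $k=0$, because $t_J=\vartheta/2$.

For $k\ge1$ let $X_k'=B_{k-1}^\dagger A_kB_{k-1}-\one$. The induction hypothesis gives $\norm{X_k'-X_{k-1}}_F\le2\zeta$ and $\norm{\hat X-X_k'}\le2\vartheta^2$. Hence $X_k'$, $\hat X$ and $\Theta_k$ have norm $O(\vartheta)$. Write $P^\perp=\one-P$, and expand $X_k=(\one-\Theta_k/2)(\one+X_k')(\one-\Theta_k/2)-\one$. We get $X_k=P^\perp X_k'P^\perp+E_k$ with
\[
E_k=(X_k'-\hat X)-P^\perp(X_k'-\hat X)P^\perp-\tfrac12(\Theta_kX_k'+X_k'\Theta_k)+\tfrac14\Theta_k(\one+X_k')\Theta_k .
\]
This matrix has norm $O(\vartheta^2)$ and rank $O(L^2r_k)$. So $\norm{E_k}_F=O(\vartheta^2L\sqrt{r_k})$, and the same holds for all earlier steps.

Fix $j=j(k)$, and let $\phi(X)$ be the Frobenius distance from $X$ to the set $\{\norm\cdot\le t_{j+1}\}$. The function $\phi$ is $1$-Lipschitz and does not increase under $X\mapsto P^\perp XP^\perp$. It vanishes at $X_{k-2^j}$, because $j(k-2^j)\ge j+1$. For each $i<j$, exactly $2^{j-i-1}$ indices $l$ strictly between $k-2^j$ and $k$ have $j(l)=i$, and these have $\sqrt{r_l}\le8\cdot2^i\zeta/\varrho$. Since $J=O(L)$,
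\[
\phi(X_k')\le2^{j+1}\zeta+O(\vartheta^2L)\cdot4J\,2^j\zeta/\varrho\le2^{j+2}\zeta .
\]
If $r_k<n$, then $\sqrt{r_k+1}>8\cdot2^j\zeta/\varrho$, and Weyl's inequality gives
\[
\varsigma_{r_k+1}(X_k')\le t_{j+1}+\frac{\phi(X_k')}{\sqrt{r_k+1}}\le t_{j+1}+\frac\varrho2 .
\]
For $r_k=n$ the resulting bound on $\varsigma_{r_k+1}$ is trivial. By the choice of $P$, we conclude that $\norm{X_k}\le t_{j+1}+\varrho/2+O(\vartheta^2)\le t_j$.

Finally, at most $T/2^j$ indices have $j(k)=j$. So $\sum_k\sqrt{r_k}\le16J^2T\zeta/\vartheta$. \qed

\section{Proof of Lemma~\ref{lem:sampler}}\label{app:sampler}

Put the letters at the leaves of a balanced binary tree, which has depth $O(L)$. Draw independent Gaussian vectors $\gamma_i\in\R^n$ with $n=\lceil L^6\rceil$ and covariance $\one/n$. Each node stores the $n\times M^2$ matrix $\sum_i\gamma_i\rho_i^\top/\bar u_i$, summed over the leaves below it. This gives the stated costs for preprocessing and for (i).

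Applying the matrix of a node to $X$ and taking the squared length gives an estimate of $\sum_if_i^2$ over its leaves, at cost $\Ot(M^2)$. Call a query \emph{good} if all these estimates are correct up to a factor $1\pm L^{-2}$. By the chi-square tail bound, a query with $f$ independent of the $\gamma_i$ is good w.o.p.

To answer a query, let $\hat n$ be the estimate at the root, and start a Poisson number of walks from the root with mean $2\hat n$. Each walk moves to a child with probability proportional to the estimate of that child. Let $\varpi_i$ be the product of these probabilities along the path to leaf $i$. For a good query the product telescopes up to a factor $\e^{O(1/L)}$, so $2\hat n\varpi_i\ge f_i^2$. At leaf $i$ we compute $f_i$ exactly and accept with probability $f_i^2/(2\hat n\varpi_i)$. By Poisson thinning, the numbers of accepted walks at the leaves are independent Poisson variables with means $f_i^2$. A letter is hit if its number is positive. The expected cost is as stated.

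For a good query, the law of the answer is thus the ideal one, whatever the $\gamma_i$ are. We can therefore couple the real process to the ideal process so that they agree until the first query that is not good. The ideal process is independent of the $\gamma_i$, so a union bound shows that all its queries are good w.o.p. \qed

\begin{thebibliography}{99}
\bibitem{holevo} A.~S. Holevo, The capacity of the quantum channel with general signal states, IEEE Trans. Inf. Theory 44, 269 (1998).
\bibitem{sw} B. Schumacher and M.~D. Westmoreland, Sending classical information via noisy quantum channels, Phys. Rev. A 56, 131 (1997).
\bibitem{source} D. Sutter, T. Sutter, P. Mohajerin Esfahani and R. Renner, Efficient approximation of quantum channel capacities, arXiv:1407.8202.
\bibitem{nagaoka} H. Nagaoka, Algorithms of Arimoto-Blahut type for computing quantum channel capacity, Proc. ISIT (1998).
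\bibitem{blahut} R. Blahut, Computation of channel capacity and rate-distortion functions, IEEE Trans. Inf. Theory 18, 460 (1972).
\bibitem{arimoto} S. Arimoto, An algorithm for computing the capacity of arbitrary discrete memoryless channels, IEEE Trans. Inf. Theory 18, 14 (1972).
\bibitem{licai} H. Li and N. Cai, A Blahut-Arimoto type algorithm for computing classical-quantum channel capacity, arXiv:1904.11188.
\bibitem{risb} N. Ramakrishnan, R. Iten, V.~B. Scholz and M. Berta, Computing quantum channel capacities, arXiv:1905.01286.
\bibitem{hsf1} K. He, J. Saunderson and H. Fawzi, A Bregman proximal perspective on classical and quantum Blahut-Arimoto algorithms, arXiv:2306.04492.
\bibitem{jlsw} H. Jiang, Y.~T. Lee, Z. Song and S.~C. Wong, An improved cutting plane method for convex optimization, convex-concave games and its applications, Proc. STOC (2020).
\bibitem{ff} H. Fawzi and O. Fawzi, Efficient optimization of the quantum relative entropy, arXiv:1705.06671.
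\bibitem{fs} H. Fawzi and J. Saunderson, Optimal self-concordant barriers for quantum relative entropies, SIAM J. Optim. 33 (2023).
\bibitem{hsf2} K. He, J. Saunderson and H. Fawzi, Interior point methods for structured quantum relative entropy optimization problems, arXiv:2407.00241.
\bibitem{omega} OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint (2026).
\bibitem{ls} Y.~T. Lee and A. Sidford, Solving linear programs with Sqrt(rank) linear system solves, arXiv:1910.08033.
\bibitem{blss} J. van den Brand, Y.~T. Lee, A. Sidford and Z. Song, Solving tall dense linear programs in nearly linear time, arXiv:2002.02304.
\bibitem{cls} M.~B. Cohen, Y.~T. Lee and Z. Song, Solving linear programs in the current matrix multiplication time, Proc. STOC (2019).
\bibitem{bln} J. van den Brand, Y.~T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song and D. Wang, Bipartite matching in nearly-linear time on moderately dense graphs, Proc. FOCS (2020).
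\bibitem{bll} J. van den Brand, Y.~T. Lee, Y.~P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances, arXiv:2101.05719.
\bibitem{jklps} H. Jiang, T. Kathuria, Y.~T. Lee, S. Padmanabhan and Z. Song, A faster interior point method for semidefinite programming, Proc. FOCS (2020).
\bibitem{lv} Y.~T. Lee and S.~S. Vempala, Tutorial on the robust interior point method, arXiv:2108.04734.
\bibitem{vladu} A. Vladu, Interior point methods with a gradient oracle, arXiv:2304.04550.
\bibitem{sz} Z. Song and R. Zhang, A matrix Lee-Sidford barrier and faster semidefinite programming, arXiv:2611.30757.
\bibitem{cw} D. Coppersmith and S. Winograd, On the asymptotic complexity of matrix multiplication, SIAM J. Comput. 11, 472 (1982).
\bibitem{bcs} P. B\"urgisser, M. Clausen and M.~A. Shokrollahi, \emph{Algebraic Complexity Theory} (Springer, 1997), Ch.~16.
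\bibitem{tropp} J.~A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12, 389 (2012).
\bibitem{musco} C. Musco and C. Musco, Randomized block Krylov methods for stronger and faster approximate singular value decomposition, arXiv:1504.05477.
\bibitem{truly} Solving linear programs in truly matrix multiplication time, arXiv:2612.24403.
\end{thebibliography}

\end{document}
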